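\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\He}{He}

\begin{document}

\title[A transition at $\beta=2$ for the index]{Gaussian fluctuation and pinning
for weighted Hermite $\beta$ ensembles: a transition at $\beta=2$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The number of positive points of the $n$-point Hermite $\beta$ ensemble is
asymptotically normal, with variance $\log n/\pi^2\beta$, for every $\beta>0$.
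We multiply the Gaussian weight by a function which may depend on $n$ but stays
between two fixed positive constants, and we prove that Gaussian fluctuation
survives all such perturbations if and only if $\beta\le2$. For $\beta\le 2$ the
variance is always of order $\log n$ and a Berry--Esseen bound holds, with no
regularity assumption on the perturbation. For every $\beta>2$ there are smooth
perturbations, of large but fixed amplitude, under which the number of points
above any level has bounded variance and, for even $n$, exactly half of the
points are positive with probability close to one. The proofs use a comparison
principle for variances and a multiscale Peierls argument valid down to the
critical exponent.
\end{abstract}

\maketitle

\section{Introduction}

Fix $\beta>0$ and a measurable function $w$ on $\R$ which is bounded above and
below by positive constants. Let $\lambda_1,\dots,\lambda_n$ be random real points
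with joint density
\begin{equation}\label{density}
\frac1{Z_{n,w}}\prod_{i<j}|x_i-x_j|^\beta\prod_{j=1}^n w(x_j)e^{-\frac\beta4x_j^2}.
\end{equation}
For $w\equiv1$ this is the Hermite $\beta$ ensemble, which describes the
eigenvalues of the GOE, GUE and GSE when $\beta=1,2,4$. We write $P_{n,w}$ for the
law \eqref{density} and $N_n(B)$ for the number of points in a Borel set $B$.
The variable $N_n(0,\infty)$ is known as the index.

Let $w\equiv1$ and let $\rho_{sc}$ be the semicircle density on $[-2,2]$. Using the
phase evolution of Valk\'o and Vir\'ag \cite{VV}, Bao and Su \cite{BS} proved the
case $x=0$ of
\begin{equation}\label{clt}
\frac{N_n(x\sqrt n,\infty)-n\int_x^2\rho_{sc}}{\sqrt{\log n/\pi^2\beta}}
\stackrel d\longrightarrow\mathcal N(0,1),\qquad -2<x<2 .
\end{equation}
They conjectured the other cases. They also asked whether the central limit
theorem for determinantal processes \cite{CL,So,HKPV} extends to general $\beta$
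ensembles.

Much has been learned since. Najnudel and Vir\'ag \cite{NV} bounded the variance
by $C\log n$ at every level. Bourgade, Mody and Pain \cite[Theorem 1.8]{BMP} proved
\eqref{clt} for all $\beta$ and $x$, together with its analogue for regular
analytic one-cut potentials. Recently Nikeghbali \cite{N} showed that, for every
$\beta$ and every continuous positive weight, the number of points in a half-line
has the law of a sum of independent Bernoulli variables. For such weights Gaussian
fluctuation is therefore equivalent to divergence of the variance, and what remains
of the question of Bao and Su is to decide whether the variance diverges.

The results just quoted hold equally for all $\beta$. A bounded factor $w$ changes
the energy by only $O(n)$ and leaves the semicircle law intact, so one might expect
it to be harmless at every temperature. We show that this is so exactly when
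$\beta\le2$. For $A>0$ put
$$
c(A)=\frac{2\tanh(\sqrt A/2)}{\sinh(A+\sqrt A)},
$$
and note that $c(A)\to1$ as $A\to0$.

\begin{theorem}\label{th1}
Let $0<\beta\le2$, $-2<x<2$ and $A>0$. Let $w_n$ be any positive measurable
functions with $\sup w_n\le e^A\inf w_n$. Denote by $m_n$ and $\sigma_n^2$ the mean
and the variance of $N_n(x\sqrt n,\infty)$ under $P_{n,w_n}$. Then
\begin{equation}\label{order}
c(A)\le\liminf_{n\to\infty}\frac{\pi^2\beta\,\sigma_n^2}{\log n}
\le\limsup_{n\to\infty}\frac{\pi^2\beta\,\sigma_n^2}{\log n}\le\frac1{c(A)},
\end{equation}
and, with $\Phi$ the standard normal distribution function,
\begin{equation}\label{be}
\sup_{t\in\R}\Bigl|P_{n,w_n}\Bigl(\frac{N_n(x\sqrt n,\infty)-m_n}{\sigma_n}\le t\Bigr)
-\Phi(t)\Bigr|=O\Bigl(\frac1{\sqrt{\log n}}\Bigr).
\end{equation}
In particular $\sigma_n^2\sim\log n/\pi^2\beta$ whenever $\sup w_n/\inf w_n\to1$.
\end{theorem}

The weights may oscillate on the scale of the spacing between points, or faster.
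Our second result shows that such oscillations can remove the logarithm altogether
as soon as $\beta>2$. Let $\zeta_1<\dots<\zeta_n$ be the zeros of the Hermite
polynomial $\He_n$, orthogonal with respect to $e^{-x^2/2}dx$.

\begin{theorem}\label{th2}
Let $\beta>2$. There are $C,\ep_0>0$, depending only on $\beta$ and with
$C\ep_0\le\frac12$, such that the following holds. For every $0<\ep\le\ep_0$ and
$n\ge2$ there is a smooth function $w$ with $\ep^2\le w\le1$ for which
\begin{equation}\label{pin}
P_{n,w}\bigl(|N_n(x,\infty)-\sharp\{j:\zeta_j>x\}|>k\bigr)\le(C\ep)^k,
\qquad x\in\R,\quad k=1,2,\dots.
\end{equation}
If $x$ is midway between two consecutive zeros, then moreover
\begin{equation}\label{pin2}
P_{n,w}\bigl(N_n(x,\infty)\ne\sharp\{j:\zeta_j>x\}\bigr)\le C\ep .
\end{equation}
In particular $\Var N_n(x,\infty)$ is bounded uniformly in $n$ and $x$, and for
even $n$ the index equals $n/2$ with probability at least $1-C\ep$.
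\end{theorem}

Integer-valued variables with bounded variance have an atom of mass bounded away
from zero, so no normalization makes them asymptotically normal. Hence the index
is asymptotically normal for all weights $w_n$ lying between two fixed positive
constants if and only if $\beta\le2$. Such weights can pin the GSE, but not the
GOE or the GUE.

The weight in Theorem \ref{th2} has a narrow well at each $\zeta_j$. Moving a point
across $r$ wells costs a factor of about $r^{-\beta}$, while about $r^2$ moves of
that size cross a given level. This balance of energy and entropy goes back to
Thouless \cite{T}. In physics it underlies the localization transition of a
dissipative particle in a periodic potential \cite{Sch,FZw}, and the transition
from conductor to insulator at coupling $2$ in two-component log-gases on a line
\cite{F}. The closest rigorous results known to us concern lattice models with
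interaction $|i-j|^{-2}$. For the Ising chain see Fr\"ohlich and Spencer \cite{FS},
and \cite{ACCN,IN} for the sharp value of the long-range coupling. For the discrete
Gaussian chain see \cite{FZ,G}. Our decomposition into neutral clusters follows the
idea of \cite{FS}. Here the points move in the continuum, there is no spin-flip
symmetry, and the spectral edges have to be controlled.

Section 2 gives two electrostatic descriptions of the ensemble, one for each side
of the transition. Section 3 contains the proofs of Theorems \ref{th1} and
\ref{th2}.

\section{Two electrostatic representations}

\subsection{Conducting discs and negative dependence}

A polynomial is \emph{stable} if it does not vanish when all its variables lie in
the open upper half-plane. We use the following facts \cite[Sections 3 and 4]{BBL}.
If the matrices $M_j$ are positive semidefinite, then $\det\sum_jz_jM_j$ is stable
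or zero. Being stable or zero is preserved by differentiating, by giving a variable
a real value, by identifying variables, and by limits in bounded degree. If the
generating polynomial of a random finite set $S$ is stable, then the events
$\{i\in S\}$ and $\{j\in S\}$ have nonpositive covariance for $i\ne j$.

Let $y_1,\dots,y_m$ be distinct real numbers, with $m\ge n$. For
$S\subset\{1,\dots,m\}$ write $z^S=\prod_{j\in S}z_j$ and
$\Delta_S=\prod_{i<j,\ i,j\in S}|y_i-y_j|$.

\begin{proposition}\label{stable}
If $0<\beta\le2$, then $\sum_{|S|=n}\Delta_S^\beta z^S$ is stable.
\end{proposition}

For $\beta=2$ this is the Cauchy--Binet formula, and for $\beta=1$ it follows from a
theorem of Purbhoo \cite{P}. The weaker Lorentzian property was used for $\beta\le2$
by Zhang \cite{Z}. We need the proposition as a tool and, having no published
reference for it, include a proof. The idea is to lower the effective value of
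$\beta$ by placing many small conducting discs in the plane.

Let $\cH$ be the Hilbert space of real functions on $\mathbb C$, modulo constants,
with inner product $\langle u,v\rangle=\frac1{2\pi}\int\nabla u\cdot\nabla v$. Given
disjoint closed discs $D_1,\dots,D_q$ with centres $c_1,\dots,c_q$, put
$$
\cE(v)=\min\{\|u\|^2:\ u\in\cH,\ u-v\text{ is constant on each }\partial D_a\}.
$$

\begin{lemma}\label{discs}
Suppose that the discs contain no $y_j$, and that for each $S$ the function
$v_S\in\cH$ agrees near the discs with $-\sum_{j\in S}\log|\cdot-y_j|$, up to a
constant. Then $\sum_{|S|=n}\Delta_S^2e^{\cE(v_S)}z^S$ is stable.
\end{lemma}

\begin{proof}
Fix $k\ge1$. Let $\omega_a$ be the uniform probability on $\partial D_a$, and let
$\mathbf p(x)$ be the column vector $(x^i)_{0\le i<n+qk}$. The polynomial
$$
\det\Bigl(\sum_jz_j\frac{\mathbf p(y_j)\mathbf p(y_j)^*}{\prod_a|y_j-c_a|^{2k}}
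+\sum_at_a\int\frac{\mathbf p(x)\mathbf p(x)^*}{\prod_{b\ne a}|x-c_b|^{2k}}
\,d\omega_a(x)\Bigr)
$$
is stable, and so is its coefficient of $\prod_at_a^k$. By the Cauchy--Binet formula
and the mean value property, this coefficient is a positive multiple of
$\sum_{|S|=n}\Delta_S^2\,Ee^{X_k(S)}z^S$, where
$$
X_k(S)=2\sum_a\sum_{j\in S}\int\log|x-y_j|\,d\nu_a(x)
+2\sum_{a<b}\iint\log|x-x'|\,d\nu_a(x)d\nu_b(x').
$$
Here the measures $\nu_a+k\omega_a$ are independent $k$-point circular unitary
ensembles on the circles $\partial D_a$. It suffices to show that $Ee^{X_k(S)}$
tends to $e^{\cE(v_S)}$ times a positive constant independent of $S$.

For each circle and each $l\ge1$ take the two bounded continuous functions which
are harmonic off the circle and equal $l^{-1/2}\cos l\theta$ and
$l^{-1/2}\sin l\theta$ on it. Denote all these functions by $e_\alpha$. Those
belonging to one circle are orthonormal in $\cH$. The orthogonal complement of all
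of them consists of the functions that are constant on each circle. Thus $\cE(v)$
is the squared norm of the projection of $v$ on their closed span.

If $\alpha$ belongs to $\partial D_a$, put $\xi_\alpha=\int e_\alpha d\nu_a$. Let
$f_\alpha=\langle e_\alpha,v_S\rangle$, and let $1+T$ be the Gram matrix of the
$e_\alpha$. The Fourier series of $\nu_a$ is the sum of
$-\xi_\alpha\Delta e_\alpha/2\pi$ over its indices $\alpha$, so
$$
X_k(S)=-2f\cdot\xi-\xi\cdot T\xi .
$$
By analyticity, the entries of $f$ and $T$ decay exponentially in the frequencies.
The operator $1+T$ is injective. Indeed, if $\sum x_\alpha e_\alpha=0$, then the part
of the sum belonging to one circle is harmonic in the whole plane and has finite
energy, so it vanishes in $\cH$. Since $T$ is compact, $1+T\ge\gamma$ for some
$\gamma\in(0,1)$.

The strong Szeg\H o theorem, with the monotonicity of normalized Toeplitz
determinants \cite[Chapter 6]{Si}, says that $Ee^{t\cdot\xi}$ increases to
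$e^{|t|^2/4}$ as $k\to\infty$, for every finitely supported real $t$. Hence
$E\xi_\alpha^2\le\frac12$, and the $\xi_\alpha$ converge jointly in law to independent
$\mathcal N(0,\frac12)$ variables $\xi'_\alpha$.

Let a subscript $L$ denote restriction to the frequencies $l\le L$. Then
$E|X_{k,L}-X_k|\to0$ as $L\to\infty$, uniformly in $k$. Let $B$ be the negative part
of $T_L$, so that $\|B\|\le1-\gamma$ and
$\operatorname{tr}B\le\sum|T_{\alpha\alpha'}|$. Take $p>1$ with $p^2(1-\gamma)<1$.
Writing $e^{p\,\xi\cdot B\xi}$ as a Gaussian integral over an independent $\xi'$, we
get
$$
Ee^{pX_{k,L}}\le E\exp\bigl|\sqrt p\,B^{1/2}\xi'-pf_L\bigr|^2
\le e^{p^3|f|^2/(p-1)}\det(1-p^2B)^{-1/2},
$$
which is bounded in $k$ and $L$. The two limits can therefore be interchanged, and
$$
\lim_{k\to\infty}Ee^{X_k(S)}
=\lim_{L\to\infty}\frac{e^{f_L\cdot(1+T_L)^{-1}f_L}}{\det(1+T_L)^{1/2}}
=\frac{e^{\cE(v_S)}}{\det(1+T)^{1/2}}. \qedhere
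$$
\end{proof}

The next lemma is the coated disc construction of Hashin and Shtrikman \cite{HS}.

\begin{lemma}\label{coated}
Let $v\in\cH$ be harmonic in disjoint open discs $B_1,\dots,B_q$. Let $D_a$ be
concentric with $B_a$, with area $\phi|B_a|$, where $0<\phi<1$. Then, for
$\kappa=2\phi/(1+\phi)$,
$$
\frac\kappa{2\pi}\sum_a|B_a|\,|\nabla v(c_a)|^2\le\cE(v)\le\kappa\|v\|^2 .
$$
\end{lemma}

\begin{proof}
Scale $B_a$ to the unit disc, and expand $v-v(c_a)$ there in homogeneous harmonic
polynomials $v_l$, $l\ge1$. Put $E_l=\frac1{2\pi}\int_{B_a}|\nabla v_l|^2$, so that
$E_1=|B_a||\nabla v(c_a)|^2/2\pi$. Extend $v_l|_{D_a}$ harmonically to
$B_a\setminus D_a$, with zero Neumann or zero Dirichlet data on $\partial B_a$. The
radial part of the extension is proportional to $\rho^{-l}\pm\rho^l$, and its energy
in $B_a$ is $2\phi^lE_l/(1\pm\phi^l)$, with the upper sign in the Neumann case.

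The Neumann extension has the least energy in $B_a$ for the given values on
$\partial D_a$. The term $l=1$ thus gives the lower bound.

Let $\chi_a$ be the sum of the Dirichlet extensions, continued by zero outside
$B_a$. Then $\langle v,\chi_a\rangle=0$ and
$\sum_a\|\chi_a\|^2\le\frac{2\phi}{1-\phi}\|v\|^2=\frac\kappa{1-\kappa}\|v\|^2$. The
trial function $u=\kappa v+(1-\kappa)\sum_a\chi_a$ gives the upper bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{stable}]
Let $\beta<2$ and choose $\phi$ so that $\kappa=1-\beta/2$. For small $\delta>0$ put
$$
v_S(x)=\sum_{j\in S}\bigl(\log\max(|x|,\delta^{-1})-\log\max(|x-y_j|,\delta)\bigr).
$$
Each summand is the potential of the difference of the uniform probabilities on two
circles. The mean value property gives
$\|v_S\|^2=-2\log\Delta_S+n(n+1)\log\delta^{-1}$.

The function $v_S$ is harmonic in
$\Omega=\{|x|<\delta^{-1},\ \min_j|x-y_j|>\delta\}$, and its energy outside $\Omega$
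is $O(\delta^2)$. By Vitali's covering theorem there are finitely many small
disjoint discs $B_a\subset\Omega$ such that
$$
\frac1{2\pi}\sum_a|B_a||\nabla v_S(c_a)|^2=\|v_S\|^2+O(\delta^2)\quad\text{for every }S.
$$
By Lemma \ref{coated}, $\Delta_S^2e^{\cE(v_S)}$ equals
$\Delta_S^\beta(1+O(\delta^2))$ times a constant independent of $S$. Apply Lemma
\ref{discs} and let $\delta\to0$.
\end{proof}

\begin{corollary}\label{neg}
Let $0<\beta\le2$. Under $P_{n,w}$, each count $N_n(B)$ has the law of a sum of
independent Bernoulli variables, and $\Cov(N_n(B),N_n(B'))\le0$ for disjoint Borel
sets $B,B'$.
\end{corollary}

\begin{proof}
Sample $y_1,\dots,y_m$ independently with density proportional to
$w(x)e^{-\beta x^2/4}$. Choose an $n$-subset $S$ with probability proportional to
$\Delta_S^\beta$. Given the $y_j$, Proposition \ref{stable} shows that the number of
chosen points in $B$ has a real-rooted generating polynomial, and that the numbers
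in $B$ and $B'$ have nonpositive covariance. By the strong law for $U$-statistics,
their joint conditional law tends almost surely to the law of $(N_n(B),N_n(B'))$ as
$m\to\infty$. Both properties pass to the limit.
\end{proof}

\subsection{The energy as a function of the height}

In this subsection $n\ge2$, the constants $c,C$ are absolute, and $\asymp$ denotes
equality up to such constants. Let $\psi$ be the multiple of $\He_n(x)e^{-x^2/4}$
with unit norm in $L^2(\R)$. It solves $\psi''+q\psi=0$ with
$q(x)=n+\frac12-\frac{x^2}4$. Put
$$
s(x)=\bigl(n^{1/3}+(4n-x^2)_+\bigr)^{-1/2}.
$$
We use the following classical consequences of the uniform Airy asymptotics of
$\psi$; see \cite[Chapter 11]{O} and \cite{LL}:
\begin{gather}
\zeta_{j+1}-\zeta_j\asymp s(\zeta_j)\asymp n^{-1/6}\min(j,n+1-j)^{-1/3},\qquad
2\sqrt n-\zeta_n\asymp n^{-1/6},\label{zeros}\\
|\psi'(\zeta_j)|\asymp s(\zeta_j)^{-1/2},\qquad
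|\psi(x)|\le Cs(x)^{1/2}e^{-cn^{1/6}(|x|-2\sqrt n)_+}.\label{psi}
\end{gather}

We straighten the zeros by a change of variable. Let $F:\R\to\R$ interpolate
linearly the values $F(0)=-2\sqrt n$, $F(j)=\zeta_j$ for $1\le j\le n$, and
$F(n+1)=2\sqrt n$, and let it have slope $n^{-1/6}$ outside $[0,n+1]$. Write
$$
d(a)=\dist(a,\{0,n+1\}),\quad r(a)=\dist(a,[0,n+1]),\quad
K(a,b)=\frac{F'(a)F'(b)}{(F(b)-F(a))^2}.
$$
We shall need three properties.

\smallskip\noindent
($i$) $F'(a)\asymp s(F(a))$, and $F'(a)\asymp F'(b)$ for $|a-b|\le3$. Consequently
$\int_{|a-b|\ge1}K(a,b)\,da\le C$.

\smallskip\noindent
($ii$) $|I|\int_I(F')^2\le C(\int_IF')^2$ for each bounded interval $I$ whose
interior avoids $0$ and $n+1$.

\smallskip\noindent
($iii$) For each $\eta>0$ there is $L=L(\eta)$ such that $K(a,a+t)\ge(1-\eta)t^{-2}$
whenever $t\ge1$ and $d\ge Lt$ on $[a,a+t]$.

\smallskip
Properties ($i$) and ($ii$) hold because $F'\asymp n^{-1/6}(1+d)^{-1/3}$ on
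$[0,n+1]$ and $F'$ is constant outside. For ($iii$), Sturm's comparison theorem gives
$\zeta_{j+1}-\zeta_j=\pi q(x)^{-1/2}$ for some $x\in[\zeta_j,\zeta_{j+1}]$. Moreover
$|(\log q\circ F)'|\le C/d$ on $[1,n]$. So $\log F'$ varies by at most $C/L$ on
$[a,a+t]$.

For step functions $g,\tilde g$ with compact support define
$$
Q(g,\tilde g)=\iint_{b-a\ge1}(g(b)-g(a))(\tilde g(b)-\tilde g(a))K(a,b)\,da\,db,
\qquad Q(g)=Q(g,g).
$$
We call the interval $(a,b]$ in this integral a \emph{window}. The \emph{height} of a
configuration $\mathbf a=\{a_1,\dots,a_n\}$ is
$$
h(a)=\sharp\{i:a_i\le a\}-\sharp\{1\le j\le n:j\le a\}.
$$

\begin{lemma}\label{energy}
The points $a_i=F^{-1}(\lambda_i)$ have a joint density proportional to
$$
f(\mathbf a)=\exp\Bigl\{-\beta\Bigl(\frac12Q(h)+\sum_iU(a_i)
+\sum_{i<j}V_0(a_i,a_j)\Bigr)\Bigr\}\prod_iw(F(a_i))F'(a_i).
$$
Here $V_0\ge0$, $V_0(y,y')=0$ if $|y-y'|\ge1$, and $V_0(y,y')=-\log|y-y'|+O(1)$
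otherwise. Moreover $U(y)\ge c\,r(y)-C$ for all $y$, and $U(y)\le C$ if
$\dist(y,\{1,\dots,n\})\le c$.
\end{lemma}

\begin{proof}
Let $V_0(y,y')$ be the integral of $K$ over the intervals $(a,b]$ of length less than
$1$ that contain both $y$ and $y'$. Put $V=-\log|F(y)-F(y')|-V_0$. The integral of
$K$ over all intervals containing $y,y'$ with $|F(a)|,|F(b)|<R$ is
$$
-\log|F(y)-F(y')|+\log(R/2)+o(1),\qquad R\to\infty .
$$
Thus $V(y,y')$ is the integral of $K$ over the windows containing $y$ and $y'$,
renormalized by subtracting $\log(R/2)$. This description also defines $V(y,y)$.
Since $dh$ has total mass zero, it gives $\iint V\,dh\,dh=Q(h)$.

Let $0\le y'-y<1$. The windows containing $[y-1,y'+1]$ contribute
$-\log F'(y)+O(1)$ to $V(y,y')$. The others contribute $O(1)$ by ($i$). Hence
$V(y,y')=-\log F'(y)+O(1)$, which proves the claims about $V_0$.

Expanding $\iint V\,dh\,dh$ now gives the formula for $f$, where, for a suitable
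constant,
\begin{align*}
U(y)&=\tfrac14F(y)^2+\sum_{j=1}^nV(y,j)-\tfrac12V(y,y)+\text{const}\\
&=-\log|\psi(F(y))|+\log\bigl(\dist(y,\{1,\dots,n\})\wedge1\bigr)
+\tfrac12\log F'(y)+O(1).
\end{align*}
Outside $[0,n+1]$ the lower bound on $U$ follows from \eqref{psi}. On
$[-2\sqrt n,2\sqrt n]$ the differential equation gives $|\psi''|\le Cs^{-3/2}$. Both
bounds on $U$ then follow from \eqref{psi} and Taylor's formula at the nearest zero.
\end{proof}

\section{Proofs of main results}

\noindent
{\bf Proof of Theorem \ref{th1}.} The main step is a comparison of variances at
fixed $n$.

\begin{lemma}\label{compare}
Let $0<\beta\le2$ and let $B$ be a Borel set. Write $\sigma_w^2$ for the variance of
$N_n(B)$ under $P_{n,w}$. If $1\le w/\tilde w\le e^A$, then
$c(A)\sigma_{\tilde w}^2\le\sigma_w^2\le\sigma_{\tilde w}^2/c(A)$.
\end{lemma}

\begin{proof}
Let $u$ be bounded and measurable, with $u\ge0$ on $B$ and $u\le0$ off $B$. By
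Corollary \ref{neg} and the identity $N_n(B)+N_n(B^c)=n$, we have
$\Cov(N_n(B),\sum_ju(\lambda_j))\ge0$ for every weight. So multiplying a weight by
$e^u$ cannot decrease $EN_n(B)$.

Let $m_w(t)$ be the mean of $N_n(B)$ for the weight $we^{t\mathbf1_B}$. The choices
$u=\log(w/\tilde w)-A\mathbf1_{B^c}$ and $u=A\mathbf1_B-\log(w/\tilde w)$ give
\begin{equation}\label{sandwich}
m_{\tilde w}(t-A)\le m_w(t)\le m_{\tilde w}(t+A).
\end{equation}
Let $v_i\le\frac14$ be the variances of the Bernoulli summands of $N_n(B)$ under
$P_{n,w}$. For $t>0$,
$$
m_w(t)-m_w(-t)=\sum_i\frac{2v_i\sinh t}{1+2v_i(\cosh t-1)},
$$
which lies between $4\sigma_w^2\tanh(t/2)$ and $2\sigma_w^2\sinh t$. The same holds
for $\tilde w$. With $t=A+\sqrt A$, \eqref{sandwich} yields
$$
2\sigma_w^2\sinh t\ge m_{\tilde w}(\sqrt A)-m_{\tilde w}(-\sqrt A)
\ge4\sigma_{\tilde w}^2\tanh(\sqrt A/2).
$$
This is the lower bound. Apply it to the pair $(e^A\tilde w,w)$ to get the upper
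bound.
\end{proof}

For a sum of independent Bernoulli variables with variance $\sigma^2$, the
Berry--Esseen theorem bounds the left side of \eqref{be} by $1/\sigma$. Take first
$w_n\equiv1$. By \eqref{clt}, proved in \cite{BMP}, the variance tends to infinity.
By Corollary \ref{neg} the count is then also asymptotically normal when
standardized by its own mean and variance. The theorem on convergence of types shows
that this variance is asymptotic to $\log n/\pi^2\beta$. For general $w_n$, Lemma
\ref{compare} now gives \eqref{order}, and \eqref{be} follows. The last assertion
holds because $c(A)\to1$ as $A\to0$. \qed

\medskip\noindent
{\bf Proof of Theorem \ref{th2}.} Since $\beta>2$, we can fix
$\eta\in(0,\frac1{10})$ with
\begin{equation}\label{tau}
\tau:=\tfrac\beta2(1-2\eta)(1-5\eta)>1 .
\end{equation}
Let $L$ be as in ($iii$). A large $M\ge4$ and a small $\ep_0\le\frac14$, depending
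only on $\eta$, will be chosen below. From now on $C$ may depend on $\beta$, but not
on $n$, $x$ or $\ep$.

We work in the coordinate $a=F^{-1}(\lambda)$. The \emph{wells} are the intervals
$[j-\ep,j+\ep]$, $1\le j\le n$. Let $w$ be any smooth function with $\ep^2\le w\le1$
such that $w\circ F=\ep^2$ outside the wells and $w\circ F=1$ on their inner halves
$[j-\frac\ep2,j+\frac\ep2]$.

In each occupied well call the point nearest to the centre the \emph{resident}. All
other points of the configuration are \emph{intruders} and carry charge $+1$. The
centre of an empty well is a \emph{vacancy} and carries charge $-1$. Intruders and
vacancies together form the set of \emph{defects}, which is neutral. For a neutral
set $D$ of defects, let $g_D(a)$ be the total charge of $D\cap(-\infty,a]$. If $D$
is nonempty, put
$$
R(D)=M\bigl(|D|^4(1+\diam D)\bigr)^{1+\eta}.
$$

Fix the level $x$, put $a_0=F^{-1}(x)$, and call the elements of
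$\cA=\{0,a_0,n+1\}$ \emph{anchors}. Consider the partitions of the defects into a
possibly empty set $\Gamma$ and nonempty neutral sets $D_1,\dots,D_m$ such that
\begin{equation}\label{sep}
\dist(D_i,\Gamma\cup\cA)\ge R(D_i),\qquad
\dist(D_i,D_j)\ge R(D_i)\wedge R(D_j)\quad(i\ne j).
\end{equation}
There is one with $m=0$. Choose one with $m$ maximal, by a fixed rule. Then $\Gamma$
is neutral, and
\begin{equation}\label{irred}
\dist\bigl(D,(\Gamma\setminus D)\cup\cA\bigr)<R(D)
\quad\text{for every nonempty neutral }D\subset\Gamma,
\end{equation}
since otherwise $D$ could be split off as $D_{m+1}$.

Write $g=g_\Gamma$ and
$$
h=g+u,\qquad u=u_0+\sum_ig_{D_i}.
$$
The function $u_0$ accounts for the displacements of the residents. It takes values
in $\{0,\pm1\}$ and vanishes outside the wells. By \eqref{sep} every $g_{D_i}$
vanishes at $a_0$. Therefore
$$
|N_n(x,\infty)-\sharp\{j:\zeta_j>x\}|=|h(a_0)|\le\tfrac12|\Gamma|+|u_0(a_0)| .
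$$
Both \eqref{pin} and \eqref{pin2} will follow, after adjusting $C$ and $\ep_0$, from
\begin{equation}\label{goal}
P_{n,w}(|\Gamma|=2p)\le(C\ep)^p,\qquad p\ge1 .
\end{equation}

The next two lemmas show that the residents and the sets $D_i$ hardly screen
$\Gamma$.

\begin{lemma}\label{flat}
Let $\theta>0$. If $M$ is large and $\ep_0$ is small in terms of $\theta$ and
$\eta$, then $\int_{y-t}^{y+t}u^4\le\theta^2t$ for all $t\ge1$ and all $y$ within
distance $1$ of $\Gamma\cup\cA$.
\end{lemma}

\begin{proof}
Fix $l\ge0$, put $\rho=2^lM$, and consider the $D_i$ with $\rho\le R(D_i)<2\rho$.
Their diameters are at most $\rho/2$. By \eqref{sep}, their convex hulls are at
distance at least $\rho$ from one another and at least $\rho-1$ from $y$. So at most
$8t/\rho$ of these hulls meet $[y-t,y+t]$. For each of them
$$
\int g_{D_i}^4\le|D_i|^4\diam D_i\le2^{(l+1)/(1+\eta)}.
$$
The fourth power of the sum of these $g_{D_i}$ thus has integral at most
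$16tM^{-1}2^{-l\eta/(1+\eta)}$ over $[y-t,y+t]$. The corresponding integral for
$u_0$ is at most $8\ep t$. Sum over $l$ by Minkowski's inequality.
\end{proof}

\begin{lemma}\label{cross}
The constants $M$ and $\ep_0$ can be chosen, in terms of $\eta$ alone, so that
$$
|Q(\tilde g,u)|\le\eta\,(Q(\tilde g)+k)
$$
for every compactly supported integer-valued step function $\tilde g$ with at most
$k$ jumps, all within distance $1$ of $\Gamma$.
\end{lemma}

\begin{proof}
The constants in this proof are absolute, and we may assume $\tilde g\ne0$. Put
$$
J_-(b)=\int_{a\le b-1}\mathbf1_{\{\tilde g(a)\ne\tilde g(b)\}}K(a,b)\,da,
$$
and define $J_+$ in the same way with $a\ge b+1$. Then $J_\pm\le C$ by ($i$), and
$\int J_\pm\le Q(\tilde g)$ because $\tilde g$ is integer-valued. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
Q(\tilde g,u)^2\le2Q(\tilde g)\int u^2(J_-+J_+).
\end{equation}

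Cut the line at the jumps of $\tilde g$ and at $0$ and $n+1$. Let $(y,y')$ be one of
the pieces. If $y=-\infty$, then $J_-=0$ on it. Otherwise Lemma \ref{flat} gives
$\int_y^{y+1}u^2J_-\le C\theta$. Together with ($ii$) it also gives
$$
\int_y^bu^2F'\le C\theta\int_y^bF',\qquad y+1\le b<y'.
$$
On $[y+1,y')$ we have
$$
\frac{J_-(b)}{F'(b)}=\int_{a<y}\mathbf1_{\{\tilde g(a)\ne\tilde g(y+)\}}
\frac{F'(a)\,da}{(F(b)-F(a))^2}.
$$
This is nonincreasing in $b$, and is at most $1/(F(y+1)-F(y))$. Integrating the
preceding inequality over its level sets, we obtain
$$
\int_y^{y'}u^2J_-\le C\theta\Bigl(1+\int_y^{y'}J_-\Bigr).
$$
The same holds for $J_+$. Summing over the pieces bounds the right side of
\eqref{cs} by $C\theta\,Q(\tilde g)(Q(\tilde g)+k)$. Choose $\theta$ with
$C\theta\le\eta^2$.
\end{proof}

We fix $M$ and $\ep_0$ in this way, with $\ep_0$ also so small that $U\le C$ in the
wells.

The points of $\Gamma\cup\cA$ cut the line into intervals. Discard the two unbounded
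ones and, between each pair of consecutive anchors, a longest one. If $|\Gamma|=2p$,
then exactly $2p$ intervals remain. They form chains which join every point of
$\Gamma$ to an anchor. Denote their lengths by $\ell_1,\dots,\ell_{2p}$, and set
$$
\Lambda=\sum_{i=1}^{2p}\log_+\ell_i,\qquad
I=\int_1^n\frac{|g(b)|F'(b)}{2\sqrt n-|F(b)|}\,db .
$$
The quantity $\Lambda$ measures the entropy of $\Gamma$. The quantity $I$ will
compensate for the greater width of the wells near the edges.

\begin{lemma}\label{lower}
If $|\Gamma|=2p$, then
$$
Q(g)\ge(1-5\eta)\Lambda+I-C\sum_{y\in\Gamma}\log(1+r(y))-Cp .
$$
\end{lemma}

\begin{proof}
For $t\ge1$, split $\Gamma\cup\cA$ into \emph{$t$-clusters} by cutting at all gaps
longer than $t$. Call a cluster \emph{free} if it contains no anchor. There are
$\sharp\{i:\ell_i>t\}$ free clusters, so the integral of their number against $dt/t$
over $[1,\infty)$ is $\Lambda$. We bound the contribution to this integral of three
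exceptional kinds of free clusters $D$.

First, at most $2pt^{-\eta/10}$ of them have $|D|\ge t^{\eta/10}$. They contribute at
most $Cp$.

Second, let $D$ be neutral with $|D|<t^{\eta/10}$. Its longest internal gap is one of
the $\ell_i$, and $\ell_i\le t$. By \eqref{irred},
$$
t<R(D)\le M\bigl(|D|^5(1+\ell_i)\bigr)^{1+\eta}\le Mt^\eta(1+\ell_i)^{1+\eta}.
$$
For each $i$, these inequalities confine $t$ to a set of $dt/t$-measure at most
$4\eta\log_+\ell_i+C$. Such clusters contribute at most $4\eta\Lambda+Cp$.

Third, let $D$ contain a point $y$ with $d(y)\le(L+1)t$. Since $D$ is free, also
$d(y)>t$. Such clusters contribute at most $2p\log(L+1)$.

Every other free cluster $D$ has a nonzero charge $q_D$. A window of length $t$ which
meets $D$ contains no other point of $\Gamma\cup\cA$, and ($iii$) applies to it. The
integral of $(g(a+t)-g(a))^2\,da$ over these windows is at least $t|q_D|\ge t$,
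because $g$ is integer-valued. So the windows containing no anchor contribute to
$Q(g)$ at least
$$
(1-\eta)\bigl((1-4\eta)\Lambda-Cp\bigr)\ge(1-5\eta)\Lambda-Cp .
$$

Next take the windows with $a<0$ and $1\le b\le(n+1)/2$, and use
$(g(b)-g(a))^2\ge|g(b)|-|g(a)|$. They contribute at least
$$
\int_1^{(n+1)/2}\frac{|g(b)|F'(b)}{2\sqrt n+F(b)}\,db
-C\int_{-\infty}^0\frac{|g(a)|}{1+|a|}\,da .
$$
Only intruders lie to the left of $0$, so the last integral equals
$\sum_{y\in\Gamma,\,y<0}\log(1+r(y))$. The right edge is treated symmetrically. The
three families of windows are disjoint, and the lemma follows.
\end{proof}

We can now prove \eqref{goal}. Given a configuration $\mathbf a$ with $|\Gamma|=2p$,
delete the $p$ intruders of $\Gamma$. For each of the $p$ vacancies of $\Gamma$, insert
one point anywhere in the inner half of its well. Call the result $\mathbf a'$. We
compare $f(\mathbf a)$ with $f(\mathbf a')$, taking the terms of Lemma \ref{energy} in
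turn.

The height of $\mathbf a'$ is $h'=u+u_1$, where $u_1$ accounts for the displacements
of the new points. It has at most $2p$ jumps, and $Q(u_1)\le C\int u_1^2\le Cp$ by
($i$). Applying Lemma \ref{cross} to $g$ and to $u_1$, we get
$$
Q(h)-Q(h')=Q(g)+2Q(g,u)-Q(u_1)-2Q(u_1,u)\ge(1-2\eta)Q(g)-Cp .
$$
By Lemma \ref{lower} and \eqref{tau},
\begin{equation}\label{gain}
\frac\beta2\bigl(Q(h)-Q(h')\bigr)\ge\tau\Lambda+I-C\sum_{y\in\Gamma}\log(1+r(y))-Cp .
\end{equation}

The sum of $U$ over $\mathbf a$ exceeds the sum over $\mathbf a'$ by at least
$c\sum_{y\in\Gamma}r(y)-Cp$. This absorbs the logarithms in \eqref{gain}.

By \eqref{sep}, at most two other points of $\mathbf a'$ lie within distance $1$ of a
new point. They are in the neighbouring wells, at distance at least $\frac12$. So the
terms $V_0$ involving new points total at most $Cp$. A deleted intruder outside the
wells has weight $\ep^2$. A deleted intruder inside a well is within $2\ep$ of the
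resident, and for this pair $e^{-\beta V_0}\le C\ep^\beta\le C\ep^2$. All other terms
$V_0$ involving deleted points are nonnegative.

It remains to compare the factors $F'$. By ($i$), their ratio is at most
$$
C^p\exp\Bigl(\int\log(s\circ F)\,dg\Bigr)
=C^p\exp\Bigl(-\int g\,d\log(s\circ F)\Bigr).
$$
The function $\log(s\circ F)$ is constant outside $[0,n+1]$. It varies by $O(1)$ on
$[0,1]$ and on $[n,n+1]$, and $|g|\le p$. Furthermore
$|(\log s)'(y)|\le\frac12(2\sqrt n-|y|)^{-1}$ for $|y|<2\sqrt n$. So the ratio is at
most $C^pe^{I/2}$.

Combining these estimates gives
\begin{equation}\label{peierls}
f(\mathbf a)\le(C\ep^2)^pe^{-\tau\Lambda}f(\mathbf a').
\end{equation}
Average \eqref{peierls} over the positions of the new points, a set of volume
$\ep^p$. For fixed $\Gamma$, the configuration $\mathbf a'$ determines which of its
points are new, since they are the only ones in the wells of the vacancies of
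$\Gamma$. Hence the integral of $f(\mathbf a')$ over the retained and the new points
is at most the total mass of $f$. It follows that
$$
P_{n,w}(|\Gamma|=2p)\le(C\ep)^p\int e^{-\tau\Lambda}\,d\Gamma,
$$
where $\int d\Gamma$ denotes summation over sets of $p$ vacancies and integration
over sets of $p$ intruders.

There are at most $C^p$ choices for the order in which intruders, vacancies and
anchors appear, and for the discarded intervals. Given these choices, integrate out
the points of $\Gamma$ one at a time, starting from the free end of each chain. Since
$\tau>1$, each step costs at most
$$
\sup_{y\in\R}\Bigl(\int_\R\frac{dy'}{(1\vee|y-y'|)^{\tau}}
+\sum_{j\in\mathbb Z}\frac1{(1\vee|y-j|)^{\tau}}\Bigr)<\infty .
$$
This proves \eqref{goal}, and with it Theorem \ref{th2}. \qed

\medskip\noindent
{\bf Concluding remarks.} The Gaussian factor in \eqref{density} plays no role in
Corollary \ref{neg} or Lemma \ref{compare}. Theorem \ref{th1} therefore holds, with the
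same proof, at bulk points for all the one-cut potentials of \cite{BMP}.

Two natural questions are not settled here. For $\beta<2$ and fixed $A$, Theorem
\ref{th1} gives the order of the variance but not its leading constant. The picture
of \cite{Sch,FZw} suggests that a periodic array of wells, however deep, leaves this
constant equal to $1/\pi^2\beta$. For $\beta>2$ the same picture suggests that
arbitrarily shallow wells already pin the points, whereas our proof needs $\ep$ to be
small in terms of $\beta$.

\end{document}
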